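# Normal Realization for Conditional Doxastic Logic via Split Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Baltag, Renne, and Smets realize Conditional Doxastic Logic $\mathsf{CDL}$ in a justification logic by labelling each belief with its *certificate*, a term postulated to support that belief whenever anything does. We introduce a certificate-free theory $\mathsf{ECDL}$ and prove *normal* realization theorems, in which assumed beliefs are labelled by distinct variables. For one or many agents, every $\mathsf{CDL}$-theorem has a derivable normal realization once each non-propositional condition is rewritten in a fixed, tautologically equivalent way. Without this rewriting, it suffices to assume certificates for the $k$ beliefs that occur inside conditions. For one agent these can be eliminated too, at the price of a disjunction of at most $2^k$ normal realizations, or $k+1$ if the $k$ beliefs contain no further belief operators. For every even $k\ge2$, some theorem of the latter kind needs more than $k/2$ disjuncts. The first two results extend to Lewis's counterfactual logics $\mathsf V$, $\mathsf{VW}$, and $\mathsf{VC}$.

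## 1 Introduction

*Justified Conditional Doxastic Logic* $\mathsf{JCDL}$ is Baltag, Renne, and Smets' [2] explicit version of the theory $\mathsf{CDL}$ of conditional belief [3, 4]. Where $\mathsf{CDL}$ has $B^\psi\chi$, saying that $\chi$ is believed after revision by $\psi$, the theory $\mathsf{JCDL}$ has $t{:}^\psi\chi$, which also names a reason $t$. The main result of [2] (Theorems 5.9 and 5.10) is that erasing terms takes $\mathsf{JCDL}$ onto $\mathsf{CDL}$. It rests on certificates $c_\chi$, governed by the axiom $t{:}^\psi\chi\to c_\chi{:}^\psi\chi$. The "trivial realization" of [2] labels every belief with its certificate, and so it does not show how one reason depends on another.

The usual standard, set by Artemov [1], is *normal* realization: negative occurrences of the modality receive distinct variables, and the other reasons are built by the operations of the logic. Such theorems are known for large families of normal modal logics [9, 10] and for intuitionistic modal logic [14]. Closer to our subject, Faroldi, Rohani, and Studer [7] prove soundness and completeness for an explicit logic of conditional obligation. Rohani and Studer [16] study realization for unary non-normal modalities, and Bucheli, Kuznets, and Studer [5] obtain a partial realization of public announcement logic. We know of no earlier normal realization theorem for $\mathsf{CDL}$ or for Lewis's conditional logics [13].

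The difficulty is that $B^\psi\chi$ is neither monotone nor antitone in $\psi$, so a belief operator inside a condition has no polarity. We give a theory $\mathsf{ECDL}$ with finitely many term operations and no certificates, and we overcome the difficulty in three ways (Theorem 4.7).

- We may *split* each non-propositional condition $\psi$ of a belief in $\chi$ into $(\psi\wedge\chi)\vee(\psi\wedge\neg\chi)$. After splitting, every theorem has a derivable normal realization.
- We may leave the formula as it is and assume certificates only for the beliefs inside its conditions.
- In the single-agent setting of [2], we may leave the formula as it is, assume nothing, and derive a disjunction of boundedly many normal realizations.

Some such concession is necessary, even if further operations of the usual kind are added (Theorem 4.8).

The proof follows Fitting's semantic strategy of finding a quasi-realization and then merging it into a realization [8, 9], on a canonical model built from spheres in the manner of Lewis [13] and Grove [11]. The main additional ingredient is a continuity property of this model (Lemma A.2), which lets us approximate a condition from both sides at once. We begin with the semantics.

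## 2 Plausibility models

**Definition 2.1 (Rankings).** A *ranking* is a pair $(C,\le)$ consisting of a possibly empty set and a total preorder on it. Lesser elements are more plausible, and $v^\downarrow:=\{u\in C\mid u\le v\}$. For arbitrary sets $X$ and $Y$, define
$$X\prec Y\quad\text{iff}\quad Y\cap C=\emptyset\ \text{ or }\ v^\downarrow\cap Y=\emptyset\text{ for some }v\in X\cap C.$$
The ranking *accepts $Y$ given $X$* if $X\cap Y\prec X\setminus Y$. Equivalently, either $X\cap C=\emptyset$ or there is a *witness* $v\in X\cap C$ with $v^\downarrow\cap X\subseteq Y$.

Unlike acceptance, the relation $\prec$ has a polarity in each argument:
$$X\prec Y,\quad X\cap C\subseteq X',\quad Y'\cap C\subseteq Y\qquad\text{imply}\qquad X'\prec Y'.\tag{1}$$

**Definition 2.2 (Models).** Fix a countably infinite set of propositional letters and a nonempty countable set of agents. A *model* consists of a nonempty set $W$, a valuation, and, for each agent $i$ and world $w$, a ranking $D_i(w)$ with domain $C_i(w)\subseteq W$. It is a *plausibility model* if $w\in C_i(w)$ always holds, and $D_i(v)=D_i(w)$ whenever $v\in C_i(w)$.

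Our plausibility models are the locally total models of [2]. We do not require well-foundedness, which our canonical model may lack.

## 3 Conditional Doxastic Logic

### 3.1 Language and semantics

**Definition 3.1 (Modal formulas and truth).** *Modal formulas* are given by
$$\varphi::=p\mid\bot\mid(\varphi\to\varphi)\mid B_i^\varphi\varphi .$$
We write $\neg\varphi$ for $\varphi\to\bot$ and define $\top,\wedge,\vee$ as usual, using each argument once. In $B_i^\psi\chi$, the formula $\psi$ is the *condition*. We write $B_i\chi$ for $B_i^\top\chi$, and we omit the agent when it is the same throughout a statement. A formula is *propositional* if it has no belief operators.

The truth set $[\![\varphi]\!]$ in a model is defined by the Boolean clauses and by: $w\models B_i^\psi\chi$ iff $D_i(w)$ accepts $[\![\chi]\!]$ given $[\![\psi]\!]$.

### 3.2 The theory $\mathsf{CDL}$

**Definition 3.2 ($\mathsf{CDL}$ theory; [2]).** $\mathsf{CDL}$ has the schemes of Table 1 for each agent. Its rules are Modus Ponens and necessitation: from $\chi$ infer $B_i^\psi\chi$.

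| Name | Scheme |
|---|---|
| (CL) | A finite complete set of schemes for classical propositional logic |
| (K) | $B^\psi(\varphi\to\chi)\to(B^\psi\varphi\to B^\psi\chi)$ |
| (Succ) | $B^\psi\psi$ |
| (KM) | $B^\psi\bot\to B^{\psi\wedge\varphi}\bot$ |
| (RM) | $\neg B^\psi\neg\varphi\to(B^\psi\chi\to B^{\psi\wedge\varphi}\chi)$ |
| (Inc) | $B^{\psi\wedge\varphi}\chi\to B^\psi(\varphi\to\chi)$ |
| (Comm) | $B^{\psi\wedge\varphi}\chi\to B^{\varphi\wedge\psi}\chi$ |
| (PI) | $B^\psi\chi\to B^\varphi B^\psi\chi$ |
| (NI) | $\neg B^\psi\chi\to B^\varphi\neg B^\psi\chi$ |
| (WCon) | $B^\psi\bot\to\neg\psi$ |

*Table 1: The schemes of $\mathsf{CDL}$.*

**Theorem 3.3 (Soundness; cf. [4, 13]).** The schemes (CL) through (Comm) are valid in every model, and both rules preserve validity in a model. The remaining schemes are valid in every plausibility model.

*Proof.* Appendix A.1. ∎

### 3.3 Split conditions

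Define
$$B^{\alpha|\beta}\chi\ :=\ B^{(\alpha\wedge\chi)\vee(\beta\wedge\neg\chi)}\chi .$$
This formula is true exactly when $[\![\alpha\wedge\chi]\!]\prec[\![\beta\wedge\neg\chi]\!]$. By (1), it is monotone in $\alpha$ and $\chi$ and antitone in $\beta$. The case $\alpha=\beta$ is Lewis's reading of a conditional in terms of comparative possibility [13].

**Definition 3.4 (Patterns and polarity).** *Patterns* are given by
$$\theta::=p\mid\bot\mid(\theta\to\theta)\mid B_i^{\theta|\theta}\theta\mid B_i^{\psi}\theta .$$
In the last clause, $\psi$ is a modal formula, called a *plain condition*, and is not analysed further. Each pattern abbreviates a modal formula. Each modal formula is a pattern with only plain conditions.

The whole pattern is *positive*. Polarity is reversed on passing to the antecedent of an implication or to the component $\beta$ of $B^{\alpha|\beta}\chi$. It is kept on passing to any other immediate subpattern. Operators within plain conditions have no polarity.

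**Definition 3.5 (Split form).** The pattern $\varphi^\sharp$ is defined by letting $\sharp$ fix letters and $\bot$, commute with $\to$, and satisfy
$$(B^\psi\chi)^\sharp:=\begin{cases}B^\psi\chi^\sharp&\text{if $\psi$ is propositional,}\\ B^{\psi^\sharp|\psi^\sharp}\chi^\sharp&\text{otherwise.}\end{cases}$$

Each step replaces a condition by a tautologically equivalent one. Replacement of equivalent conditions is derivable from (CL) through (Comm) [2, proof of Theorem 3.11], so $\vdash_{\mathsf{CDL}}\varphi\leftrightarrow\varphi^\sharp$. Splitting is analogous to unfolding a biconditional into two implications before realizing it.

## 4 Explicit Conditional Doxastic Logic

In $\mathsf{JCDL}$, certificates supply the new reason in each of (Succ), (RM), (Inc), (PI), and (NI). We use one constant or operation for each instead.

- The constant $\mathsf e$ stands for the incoming information.
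- The term $\mathsf dt$ is a reason against anything whose addition to the condition would defeat $t$.
- The term $\lambda t$ discharges part of the condition.
- The terms $!t$ and $?t$ come from the familiar introspection operations [1, 15].

A single constant $\mathsf c$ supports the axioms. In the usual terminology, our constant specification is schematic and axiomatically appropriate.

### 4.1 Language and axiomatics

**Definition 4.1 (Explicit formulas).** Over countably many variables $x$, *terms* and *explicit formulas* are given by
$$t::=x\mid\mathsf c\mid\mathsf e\mid(t\cdot t)\mid(t+t)\mid\mathsf dt\mid\lambda t\mid{!t}\mid{?t},\qquad \varphi::=p\mid\bot\mid(\varphi\to\varphi)\mid t{:}_i^\varphi\varphi .$$
The abbreviations $t{:}\chi$ and $t{:}^{\alpha|\beta}\chi$ are as for $B$. A *necessitation* of $\varphi$ is a formula $\mathsf c{:}_{i_n}^{\psi_n}\cdots\mathsf c{:}_{i_1}^{\psi_1}\varphi$ with $n\ge0$. The *forgetful projection* $\varphi^\circ$ replaces every $t{:}_i$ by $B_i$, including those within conditions. A *substitution* $\sigma$ replaces variables by terms and is written on the right.

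**Definition 4.2 ($\mathsf{ECDL}$ theory).** The axioms of $\mathsf{ECDL}$ are all necessitations of instances of the schemes in Table 2, for each agent. The only rule is Modus Ponens. An unadorned $\vdash$ denotes derivability in $\mathsf{ECDL}$.

| Name | Scheme |
|---|---|
| (CL) | As in Table 1 |
| (xK) | $s{:}^\psi(\varphi\to\chi)\to(t{:}^\psi\varphi\to(s\cdot t){:}^\psi\chi)$ |
| (xSum) | $(s{:}^\psi\chi\vee t{:}^\psi\chi)\to(s+t){:}^\psi\chi$ |
| (xSucc) | $\mathsf e{:}^\psi\psi$ |
| (xKM) | $t{:}^\psi\bot\to t{:}^{\psi\wedge\varphi}\bot$ |
| (xRM) | $\neg\,\mathsf dt{:}^\psi\neg\varphi\to(t{:}^\psi\chi\to t{:}^{\psi\wedge\varphi}\chi)$ |
| (xInc) | $t{:}^{\psi\wedge\varphi}\chi\to\lambda t{:}^\psi(\varphi\to\chi)$ |
| (xComm) | $t{:}^{\psi\wedge\varphi}\chi\to t{:}^{\varphi\wedge\psi}\chi$ |
| (xPI) | $t{:}^\psi\chi\to{!t}{:}^\varphi(t{:}^\psi\chi)$ |
| (xNI) | $\neg t{:}^\psi\chi\to{?t}{:}^\varphi(\neg t{:}^\psi\chi)$ |
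| (xWCon) | $t{:}^\psi\bot\to\neg\psi$ |

*Table 2: The schemes of $\mathsf{ECDL}$.*

**Lemma 4.3 (Basic properties).** The deduction theorem holds, as do the following.

- *Substitution:* $H\vdash\varphi$ implies $H\sigma\vdash\varphi\sigma$.
- *Projection:* $\vdash\varphi$ implies $\vdash_{\mathsf{CDL}}\varphi^\circ$.
- *Lifting:* if $\chi_1,\dots,\chi_n\vdash\chi$ with $n\ge0$, then there is a variable-free term $g$ such that, for all $\psi$ and $t_1,\dots,t_n$,
$$t_1{:}^\psi\chi_1,\dots,t_n{:}^\psi\chi_n\vdash(g\cdot t_1\cdots t_n){:}^\psi\chi .$$

*Proof.* Modus Ponens is the only rule, the axioms are closed under substitution, and they project to $\mathsf{CDL}$-theorems. This gives everything but Lifting. For Lifting with $n=0$, use induction on derivations, with $\mathsf c$ for axioms and (xK) for Modus Ponens. The general case follows by the deduction theorem and (xK). ∎

The next lemma is an explicit version of the Goodman–Nguyen entailment between conditionals (see [6]). It will matter that the term it produces does not use the variables of the formulas involved.

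**Lemma 4.4 (Explicit monotonicity).** Suppose
$$\vdash(\psi\wedge\chi)\to(\psi'\wedge\chi')\qquad\text{and}\qquad\vdash(\psi'\wedge\neg\chi')\to(\psi\wedge\neg\chi),$$
and let $y$ be a fresh variable. There is a term $f(y)$, with no variable other than $y$, such that
$$\vdash y{:}^\psi\chi\to f(y){:}^{\psi'}\chi'.$$
In particular, if $\vdash\alpha\to\alpha'$, $\vdash\beta'\to\beta$, and $\vdash\chi\to\chi'$, then $\vdash y{:}^{\alpha|\beta}\chi\to f(y){:}^{\alpha'|\beta'}\chi'$ for such a term.

*Proof.* Appendix A.2. ∎

### 4.2 Relationship to $\mathsf{CDL}$

**Definition 4.5 (Realizations).** A *realization* of a pattern replaces each occurrence of an operator $B_i$ written in it by some $t{:}_i$. It is *normal* if the negative occurrences receive pairwise distinct variables.

The copies of $\chi$ hidden in the abbreviation $B^{\alpha|\beta}\chi$ are not separate occurrences: they receive the same terms as the visible copy. Unlike [2], we do not include derivability in the definition.

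**Definition 4.6 (Inner beliefs and their certificates).** The *inner beliefs* of a modal formula $\varphi$ are the distinct formulas $B_{i_j}^{\psi_j}\chi_j$, for $1\le j\le k$, that are subformulas of conditions in $\varphi$. The *height* of an inner belief is its modal depth, counting nesting through conditions as well. Let $k_h$ be the number of inner beliefs of height $h$.

Choose distinct variables $z_1,\dots,z_k$. For a subformula $\psi$ of a condition, let $\psi^*$ result from labelling the $j$th inner belief by $z_j$ throughout. Put $Z_j(t):=t{:}_{i_j}^{\psi_j^*}\chi_j^*$. Then $\mathrm{Cert}(\varphi)$ is the set of necessitations of the formulas
$$Z_j(t)\to Z_j(z_j)\qquad(1\le j\le k,\ t\text{ a term}).\tag{2}$$

Thus $\mathrm{Cert}(\varphi)$ is the certificate axiom of [2] restricted to $k$ particular beliefs.

**Theorem 4.7 (Normal realization).** For each modal formula $\varphi$, the following are equivalent.

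(a) $\vdash_{\mathsf{CDL}}\varphi$.

(b) $\vdash\rho$ for some normal realization $\rho$ of the split form $\varphi^\sharp$.

(c) $\mathrm{Cert}(\varphi)\vdash\rho$ for some normal realization $\rho$ of $\varphi$ in which each condition $\psi$ becomes $\psi^*$ and no negative occurrence receives a $z_j$.

If there is only one agent, they are also equivalent to:

(d) $\vdash\rho_1\vee\dots\vee\rho_n$ for some normal realizations $\rho_1,\dots,\rho_n$ of $\varphi$, where $n\le\prod_h(k_h+1)\le2^k$.

*Proof.* Appendices A.3 and A.4. ∎

If all conditions in $\varphi$ are propositional, then $\varphi^\sharp=\varphi$, and (b) realizes $\varphi$ itself.

The theorem refines the realization of [2]. For one agent, replace each term by the certificate of the formula it supports. This turns the axioms of $\mathsf{ECDL}$ and the members of $\mathrm{Cert}(\varphi)$ into $\mathsf{JCDL}$-theorems, and it turns the formula in (c) into the trivial realization of $\varphi$.

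As an example, consider the $\mathsf{CDL}$-theorem $B^{a\vee Bp}b\to B^{a\vee B\neg\neg p}b$. Let the variable-free terms $g$ and $g'$ support $\neg\neg p\to p$ and $p\to\neg\neg p$. Lemma 4.4 gives the following derivable normal realization of its split form:
$$x{:}^{\,a\vee x_1{:}p\;|\;a\vee(g\cdot x_2){:}p}\,b\ \to\ f(x){:}^{\,a\vee(g'\cdot x_1){:}\neg\neg p\;|\;a\vee x_2{:}\neg\neg p}\,b .$$
The unsplit formula has no derivable realization at all, by the case $m=1$ of the next theorem.

**Theorem 4.8 (Limits of realization).** For $m\ge1$ and distinct letters $a_j,b_j,p_j$, let $\varphi_m$ be the single-agent $\mathsf{CDL}$-theorem
$$\bigwedge_{j=1}^m\bigl(B^{a_j\vee Bp_j}b_j\to B^{a_j\vee B\neg\neg p_j}b_j\bigr).$$

(a) No disjunction of $m$ realizations of $\varphi_m$, normal or not, is derivable in $\mathsf{ECDL}$.

(b) No term is a certificate for a letter $p$: for every term $r$, we have $\nvdash(r+r){:}p\to r{:}p$.

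(c) Both statements survive any number of extensions of the following kind. Take a $\mathsf{CDL}$-theorem with propositional conditions. Label its negative operators by distinct variables $\vec x$, and each positive operator by a new operation symbol applied to $\vec x$. Add as axioms the necessitations of all instances, with terms for variables and explicit formulas for letters.

*Proof.* Appendix A.4. ∎

The formula $\varphi_m$ has $k=2m$ inner beliefs, all of height $1$. So for height $1$, the bound $k+1$ in Theorem 4.7(d) is optimal within a factor of two.

### 4.3 Other conditional logics

Introspection is not essential to Theorem 4.7(b) and (c). Consider the following schemes of normality, weak centering, and centering, where $\mathsf o$ is a new constant.

| Name | Modal scheme | Explicit scheme |
|---|---|---|
| (Nor) | $\neg B\bot$ | $\neg t{:}\bot$ |
| (WCen) | $B\chi\to\chi$ | $t{:}\chi\to\chi$ |
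| (Cen) | $\chi\to B\chi$ | $\chi\to\mathsf o{:}\chi$ |

*Table 3: Further schemes.*

Let $\Lambda$ be any selection from (Nor), (WCen), (Cen), (WCon), and the pair (PI)+(NI). Let $\mathsf V_\Lambda$ have the rules of $\mathsf{CDL}$, the schemes (CL) through (Comm), and $\Lambda$. Let $\mathsf{EV}_\Lambda$ be defined like $\mathsf{ECDL}$, from (CL) through (xComm) and the explicit versions of $\Lambda$. Lewis's $\mathsf V$ results from the empty selection, $\mathsf{VW}$ from (WCen), and $\mathsf{VC}$ from (WCen) and (Cen).

**Theorem 4.9 (Normal realization for Lewis's logics).** For every $\Lambda$, statements (a), (b), and (c) of Theorem 4.7 remain equivalent with $\mathsf V_\Lambda$ and $\mathsf{EV}_\Lambda$ in place of $\mathsf{CDL}$ and $\mathsf{ECDL}$.

*Proof.* Appendix A.4. ∎

## 5 Conclusion

Conditional belief can be made explicit without postulating a best reason for each formula. The only obstacle comes from beliefs inside conditions. Splitting removes it, and for one agent so does a bounded disjunction.

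The realizations can be found by enumerating derivations, but our compactness argument gives no bound on their size. We have not determined the exact number of disjuncts needed, or whether finitely many always suffice for several agents. Nor have we proved a counterpart, for $\mathsf{ECDL}$, of the completeness theorem of [2] over well-ordered models.

## A Technical results

### A.1 Results for $\mathsf{CDL}$

*Proof of Theorem 3.3.* Fix a ranking $(C,\le)$. It accepts $Y$ given $X$ whenever $X\cap C\subseteq Y$. This covers (Succ) and necessitation. (CL), (Comm), and Modus Ponens are immediate. The ranking accepts $\emptyset$ given $X$ iff $X\cap C=\emptyset$, which gives (KM). For (K), if $C$ has a $\psi$-world, take the lesser of the two witnesses.

For (RM), the first premise implies that $C$ has a $\psi$-world, so the second has a witness $v$. Since $v$ is not a witness for $\neg\varphi$ given $\psi$, some $u\le v$ satisfies $\psi\wedge\varphi$. This $u$ is a witness for $\chi$ given $\psi\wedge\varphi$.

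For (Inc), a witness for the premise is a witness for the conclusion. If $C$ has no $(\psi\wedge\varphi)$-world, then all its $\psi$-worlds satisfy $\varphi\to\chi$.

Finally, if $D_i(v)=D_i(w)$ for all $v\in C_i(w)$, then $B_i^\psi\chi$ has the same truth value at $w$ and throughout $C_i(w)$. This gives (PI) and (NI). The condition $w\in C_i(w)$ gives (WCon). ∎

### A.2 Results for derivations in $\mathsf{ECDL}$

*Proof of Lemma 4.4.* Write $\alpha\rightsquigarrow\beta$ if $y{:}^\psi\chi\vdash t{:}^\alpha\beta$ for some term $t$ with no variable other than $y$. By (xSucc) and Lifting, the set $\{\beta\mid\alpha\rightsquigarrow\beta\}$ contains $\alpha$ and is deductively closed. We claim that
$$\alpha\rightsquigarrow\beta\ \text{ and }\ \alpha\rightsquigarrow\gamma\qquad\text{imply}\qquad\beta\rightsquigarrow(\alpha\to\gamma).\tag{3}$$

Suppose $s{:}^\alpha\beta$ and $t{:}^\alpha\gamma$, and take a variable-free $g$ with $\vdash g{:}^{\alpha\wedge\beta}(\bot\to\gamma)$. By (xRM), either $t{:}^{\alpha\wedge\beta}\gamma$ or $\mathsf dt{:}^\alpha\neg\beta$. The second alternative gives $(\mathsf dt\cdot s){:}^\alpha\bot$, and then $(g\cdot(\mathsf dt\cdot s)){:}^{\alpha\wedge\beta}\gamma$ by (xKM) and (xK). In both cases, (xSum), (xComm), and (xInc) yield
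$$\lambda\bigl(t+g\cdot(\mathsf dt\cdot s)\bigr){:}^\beta(\alpha\to\gamma).$$
This proves (3).

Put $\delta:=\psi\vee\psi'$. From $\psi\rightsquigarrow\delta$ and $\psi\rightsquigarrow\chi$, we get $\delta\rightsquigarrow(\psi\to\chi)$ by (3). The hypotheses of the lemma give
$$\delta,\ \psi\to\chi\ \vdash\ \psi'\wedge\chi',$$
using the first hypothesis when $\psi$ holds and the second when it fails. So $\delta\rightsquigarrow\psi'$ and $\delta\rightsquigarrow\chi'$. By (3) again, $\psi'\rightsquigarrow(\delta\to\chi')$. Since $\psi'\rightsquigarrow\delta$, we conclude that $\psi'\rightsquigarrow\chi'$.

For the last assertion, if $\psi$ is $(\alpha\wedge\chi)\vee(\beta\wedge\neg\chi)$, then $\psi\wedge\chi$ and $\psi\wedge\neg\chi$ are tautologically equivalent to $\alpha\wedge\chi$ and $\beta\wedge\neg\chi$. ∎

### A.3 Results for the canonical model

Let $W$ be the set of maximal $\mathsf{ECDL}$-consistent sets. It is nonempty by Projection and soundness. For explicit $\varphi$, put $[\varphi]:=\{\Gamma\in W\mid\varphi\in\Gamma\}$. These sets form a clopen basis of a compact topology on $W$. A letter $p$ is true at the members of $[p]$.

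Fix $\Gamma\in W$ and an agent $i$. We construct the ranking $D_i(\Gamma)=(C,\le)$ in three steps.

*The domain.* Write $\psi\rhd\chi$ if $t{:}_i^\psi\chi\in\Gamma$ for some $t$, and define the closed set
$$F(\psi):=\bigcap\{[\chi]\mid\psi\rhd\chi\}.$$
By compactness and Lifting,
$$\psi\rhd\chi\quad\text{iff}\quad F(\psi)\subseteq[\chi].\tag{4}$$
Call $\psi$ *live* if $F(\psi)\ne\emptyset$. We have:

- (F1) $F(\psi)\subseteq[\psi]$.
- (F2) $F(\psi\wedge\varphi)=F(\varphi\wedge\psi)$.
- (F3) If $\psi\wedge\varphi$ is live, then so is $\psi$.
- (F4) If $F(\psi)$ meets $[\varphi]$, then $F(\psi\wedge\varphi)=F(\psi)\cap[\varphi]$.

The first three follow from (4) with (xSucc), (xComm), and (xKM). In (F4), the inclusion $\supseteq$ follows from (xInc). For $\subseteq$, the hypothesis shows that $\psi\rhd\neg\varphi$ fails. So by (xRM), $\psi\rhd\chi$ implies $\psi\wedge\varphi\rhd\chi$. Hence $F(\psi\wedge\varphi)\subseteq F(\psi)$, and (F1) gives the rest.

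Define
$$C:=\bigcap\{[\neg\psi]\mid\psi\text{ is not live}\},\qquad|\alpha|:=[\alpha]\cap C.$$
The set $C$ is closed. If $F(\beta)$ meets $[\alpha]$, then $\alpha$ is live by (F4), (F2), and (F3). Hence $F(\beta)\subseteq C$ for every $\beta$. It follows that $\alpha$ is live iff $|\alpha|\ne\emptyset$. Moreover:

- (F5) If $|\alpha|\subseteq|\beta|$ and $F(\beta)$ meets $|\alpha|$, then $F(\alpha)=F(\beta)\cap|\alpha|$.

Indeed, $\emptyset\ne F(\alpha)\subseteq[\beta]$, so $F(\alpha)=F(\alpha\wedge\beta)=F(\beta\wedge\alpha)=F(\beta)\cap|\alpha|$.

*The spheres.* For live $\alpha$, let $S(\alpha)\subseteq C$ be the topological closure of
$$\bigcup\{F(\beta):|\alpha|\subseteq|\beta|\}.$$
Clearly $|\alpha|\subseteq|\beta|$ implies $S(\beta)\subseteq S(\alpha)$. For live $\alpha$ and $\beta$ we also have:

- (S1) $S(\alpha)\cap[\alpha]=F(\alpha)$.
- (S2) If $S(\beta)$ meets $[\alpha]$, then $S(\alpha)\subseteq S(\beta)$.
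- (S3) $S(\alpha)\subseteq S(\beta)$ or $S(\beta)\subseteq S(\alpha)$.

For (S1), the displayed union contains $F(\alpha)$, and by (F5) it lies in the closed set $F(\alpha)\cup[\neg\alpha]$.

For (S2), since $[\alpha]$ is open, there is a $\gamma$ such that $|\beta|\subseteq|\gamma|$ and $F(\gamma)$ meets $|\alpha|$. Take any $\delta$ with $|\alpha|\subseteq|\delta|$. Suppose the nonempty set $F(\gamma\vee\delta)$ missed $|\delta|$. Then it would lie in $|\gamma|$ and so equal $F(\gamma)$ by (F5). But $F(\gamma)$ meets $|\delta|$, a contradiction. So $F(\gamma\vee\delta)$ meets $|\delta|$, and (F5) gives $F(\delta)\subseteq F(\gamma\vee\delta)\subseteq S(\beta)$. Now take the union over $\delta$ and the closure.

For (S3), the nonempty set $F(\alpha\vee\beta)$ lies in $S(\alpha)\cap S(\beta)$ and meets $[\alpha]$ or $[\beta]$. Apply (S2).

*The order.* A *sphere* is the closure of the union of any family of sets $S(\alpha)$. Unions of subfamilies of a chain are comparable, so the spheres form a chain. For $\Delta,\Theta\in C$, let $\Delta\le\Theta$ iff every sphere containing $\Theta$ contains $\Delta$. This is a total preorder, and it satisfies:

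- (O1) If $\Theta$ lies in a sphere $S$, then $\Theta^\downarrow\subseteq S$.
- (O2) If $\Theta\in|\alpha|$, then $S(\alpha)\subseteq\Theta^\downarrow$.

(O1) holds by definition. For (O2), a sphere containing $\Theta$ meets the open set $[\alpha]$. So one of its constituents $S(\beta)$ meets $[\alpha]$, and (S2) applies.

For live $\alpha$ and arbitrary $Y$, it follows that
$$[\alpha]\prec Y\quad\text{iff}\quad S(\alpha)\cap Y=\emptyset.\tag{5}$$
From left to right use (O2). From right to left apply (O1) to a point of $F(\alpha)$.

**Lemma A.1 (Exactness).** $[\psi\wedge\chi]\prec[\psi\wedge\neg\chi]$ iff $t{:}_i^\psi\chi\in\Gamma$ for some $t$.

*Proof.* By (4), we must show that $[\chi]$ is accepted given $[\psi]$ iff $F(\psi)\subseteq[\chi]$. Both hold if $\psi$ is not live, so assume it is. If $\Theta$ is a witness, then $F(\psi)\subseteq\Theta^\downarrow\cap[\psi]\subseteq[\chi]$ by (O2). Conversely, each $\Theta\in F(\psi)$ has $\Theta^\downarrow\cap[\psi]\subseteq F(\psi)$ by (O1) and (S1), so it is a witness if $F(\psi)\subseteq[\chi]$. ∎

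**Lemma A.2 (Continuity).** Let $X_n=[\alpha_n]$ and $Y_n=[\beta_n]$ for $n\in\mathbb N$.

(a) If the $X_n$ increase, the $Y_n$ decrease, and $\bigcup_nX_n\prec\bigcap_nY_n$, then $X_n\prec Y_n$ for some $n$.

(b) If the $X_n$ decrease, the $Y_n$ increase, and $X_n\prec Y_n$ for all $n$, then $\bigcap_nX_n\prec\bigcup_nY_n$.

*Proof.* (a) If $C$ misses $\bigcap_nY_n$, then by compactness it misses some $Y_n$, and we are done. Otherwise there are $l$ and $\Theta\in|\alpha_l|$ such that $\Theta^\downarrow$ misses $\bigcap_nY_n$. By (O2), so does the compact set $S(\alpha_l)$. It therefore misses $Y_n$ for some $n\ge l$. Since $S(\alpha_n)\subseteq S(\alpha_l)$, we get $X_n\prec Y_n$ from (5).

(b) If $C$ misses every $Y_n$, we are done. Otherwise we may drop an initial segment and assume that $C$ meets every $Y_n$. Then every $\alpha_n$ is live, and $S(\alpha_n)\cap Y_n=\emptyset$ by (5). Both $S(\alpha_n)$ and $Y_n$ increase with $n$, so $\bigcup_nS(\alpha_n)$ misses the open set $\bigcup_nY_n$. The same is then true of its closure $S$, which is a sphere. Since $S$ meets every $X_n$, compactness gives $\Theta\in S\cap\bigcap_nX_n$. By (O1), $\Theta^\downarrow$ misses $\bigcup_nY_n$. ∎

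**Lemma A.3 (Agreement).**

(a) If $t{:}_i^{\neg\chi}\chi\in\Gamma$, then $C_i(\Gamma)\subseteq[\chi]$.

(b) Each $\Delta\in C_i(\Gamma)$ contains the same formulas $t{:}_i^\psi\chi$ as $\Gamma$, and so $D_i(\Delta)=D_i(\Gamma)$.

(c) $\Gamma\in C_i(\Gamma)$.

Hence the canonical model is a plausibility model.

*Proof.* (a) We have $F(\neg\chi)\subseteq[\chi]\cap[\neg\chi]$, so $\neg\chi$ is not live.

(b) Let $\xi\in\Gamma$ have the form $t{:}_i^\psi\chi$ or $\neg t{:}_i^\psi\chi$. By (xPI) or (xNI), $s{:}_i^{\neg\xi}\xi\in\Gamma$ for some $s$. So $\xi\in\Delta$ by (a). The ranking was constructed from these formulas alone.

(c) If $\psi$ is not live, then $\psi\rhd\bot$ by (4), and $\neg\psi\in\Gamma$ by (xWCon). ∎

### A.4 Results for realization

Fix a pattern $\theta_0$. Assign distinct variables, called *reserved*, to its negative operators. Assign to each plain condition $\psi$ an explicit formula $\psi^*$ that projects to $\psi$ and has no reserved variables.

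Call a set $H$ of explicit formulas *suitable* if the following hold, where $U:=\{\Gamma\in W\mid H\subseteq\Gamma\}$.

- (H1) $H$ is closed under substitutions that move only reserved variables.
- (H2) $C_i(\Gamma)\subseteq U$ for all $\Gamma\in U$ and all $i$.
- (H3) For each $\Gamma\in U$ and plain condition $\psi$, we have $\Gamma\models\psi$ iff $\psi^*\in\Gamma$.

A *node* is an occurrence of a subpattern of $\theta_0$. Letters and $\bot$ are *leaves* and are fixed by $*$. To treat both kinds of operator together, we regard a node $B^\psi\chi$ with a plain condition as $B^{\alpha|\beta}\chi$, where $\alpha$ and $\beta$ are two further leaves, both equal to $\psi$. At such a node, $t{:}^{\psi^*|\psi^*}\chi'$ is to be read as $t{:}^{\psi^*}\chi'$.

Under either reading, the condition of $t{:}^{\alpha'|\beta'}\chi'$ is tautologically equivalent to $(\alpha'\wedge\chi')\vee(\beta'\wedge\neg\chi')$. So the last assertion of Lemma 4.4 applies, and Lemma A.1 gives
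$$[\alpha'\wedge\chi']\prec[\beta'\wedge\neg\chi']\quad\text{iff}\quad t{:}^{\alpha'|\beta'}\chi'\in\Gamma\text{ for some }t.\tag{6}$$

Adapting [8, 9], we define the set $Q(\theta)$ of *quasi-realizations* of a node $\theta$. For a leaf, $Q(\theta):=\{\theta^*\}$. For any other node we first define *basic* formulas, where each primed component ranges over the quasi-realizations of the corresponding child.

- For $\alpha\to\beta$, they are the formulas $\alpha'\to\beta'$.
- For a positive $B^{\alpha|\beta}\chi$, they are the formulas $t{:}^{\alpha'|\beta'}\chi'$ with $t$ arbitrary.
- For a negative $B^{\alpha|\beta}\chi$, they are the formulas $x{:}^{\alpha'|\beta'}\chi'$ with $x$ the node's reserved variable.

Then $Q(\theta)$ consists of the nonempty finite disjunctions of basic formulas if $\theta$ is positive, and of their nonempty finite conjunctions if $\theta$ is negative. Let $N(\theta)\subseteq Q(\theta)$ consist of the formulas obtained by choosing just one basic formula at every non-leaf node. The members of $N(\theta_0)$ are normal realizations of $\theta_0$.

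Write $A\sqsubseteq_\theta A'$ for $\vdash A\to A'$ if $\theta$ is positive, and for $\vdash A'\to A$ if $\theta$ is negative. The set $Q(\theta)$ is nonempty, countable, and directed under $\sqsubseteq_\theta$.

**Lemma A.4 (Approximation).** Let $H$ be suitable and $\Gamma\in U$.

(a) If $\theta$ is positive and $\Gamma\models\theta$, then $\Gamma$ contains a member of $Q(\theta)$.

(b) If $\theta$ is negative and $Q(\theta)\subseteq\Gamma$, then $\Gamma\models\theta$.

*Proof.* We use induction on $\theta$, for all $\Gamma\in U$ at once. Leaves are covered by the valuation and (H3).

Suppose $\alpha\to\beta$ is positive and true at $\Gamma$. By induction, $\Gamma$ omits some $\alpha'\in Q(\alpha)$ or contains some $\beta'\in Q(\beta)$. Either way it contains a basic formula. Suppose instead that $\alpha\to\beta$ is negative, that $Q(\alpha\to\beta)\subseteq\Gamma$, and that $\Gamma\models\alpha$. Then $\Gamma$ contains some $\alpha'\in Q(\alpha)$, hence all of $Q(\beta)$, and so $\Gamma\models\beta$.

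Now let $\theta=B^{\alpha|\beta}\chi$. For each child $\eta$, choose a $\sqsubseteq_\eta$-increasing cofinal sequence $(\eta_n)$ in $Q(\eta)$. Put
$$X_n:=[\alpha_n\wedge\chi_n],\qquad Y_n:=[\beta_n\wedge\neg\chi_n].$$
By (H2), the induction hypothesis applies throughout the domain $C$ of the ranking at $\Gamma$.

If $\theta$ is positive, then the $X_n$ increase and the $Y_n$ decrease. By induction,
$$[\![\alpha\wedge\chi]\!]\cap C\subseteq\bigcup_nX_n,\qquad C\cap\bigcap_nY_n\subseteq[\![\beta\wedge\neg\chi]\!].$$
So $\Gamma\models\theta$ implies $\bigcup_nX_n\prec\bigcap_nY_n$ by (1). By Lemma A.2(a) and (6), $\Gamma$ contains $t{:}^{\alpha_n|\beta_n}\chi_n$ for some $n$ and $t$.

If $\theta$ is negative, then the $X_n$ decrease and the $Y_n$ increase. By induction,
$$C\cap\bigcap_nX_n\subseteq[\![\alpha\wedge\chi]\!],\qquad[\![\beta\wedge\neg\chi]\!]\cap C\subseteq\bigcup_nY_n.$$
If $Q(\theta)\subseteq\Gamma$, then $X_n\prec Y_n$ for all $n$ by (6). Lemma A.2(b) and (1) give $\Gamma\models\theta$. ∎

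Let $\mathrm{Neg}(\theta)$ be the set of variables reserved for operators in the node $\theta$. Both $Q(\theta)$ and $N(\theta)$ are closed under substitutions that move only reserved variables outside $\mathrm{Neg}(\theta)$.

**Lemma A.5 (Merging).** For each $A\in Q(\theta)$, there are $\rho\in N(\theta)$ and a substitution $\sigma$, moving only variables in $\mathrm{Neg}(\theta)$, such that $A\sigma\sqsubseteq_\theta\rho$.

*Proof.* We use induction on $\theta$. Leaves are trivial. Otherwise, let $A_1,\dots,A_n$ be the basic formulas making up $A$. For each child $\eta$, let $\eta_j\in Q(\eta)$ be the corresponding component of $A_j$.

We first find a substitution $\sigma$, moving only variables reserved within the children, and formulas $\hat\eta\in N(\eta)$ such that
$$\eta_j\sigma\sqsubseteq_\eta\hat\eta\qquad\text{for all $j$ and all children $\eta$.}\tag{7}$$
Treat the children in turn. On reaching $\eta$, let $\sigma'$ be the substitution built so far. The children have disjoint sets of reserved variables, so the formulas $\eta_j\sigma'$ lie in $Q(\eta)$. Apply the induction hypothesis to an upper bound of them. Compose $\sigma'$ with the resulting substitution, and apply the latter also to the formulas already chosen for earlier children. Those formulas stay in their sets $N$, and their instances of (7) persist by Substitution.

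If $\theta$ is $\alpha\to\beta$, take $\rho:=\hat\alpha\to\hat\beta$. By (7), $A_j\sigma\sqsubseteq_\theta\rho$ for each $j$.

Suppose $\theta$ is a positive operator, with $A_j=t_j{:}^{\alpha_j|\beta_j}\chi_j$. By (7), Lemma 4.4, and Substitution, there are terms $f_j$ with
$$\vdash A_j\sigma\to f_j(t_j\sigma){:}^{\hat\alpha|\hat\beta}\hat\chi .$$
Take $\rho:=\bigl(\sum_jf_j(t_j\sigma)\bigr){:}^{\hat\alpha|\hat\beta}\hat\chi$ and use (xSum).

Suppose $\theta$ is a negative operator with reserved variable $x$. Then $x\sigma=x$. Let $y$ be fresh. By (7), Lemma 4.4, and (xSum), there is one term $f(y)$, with no other variable, such that for every $j$,
$$\vdash y{:}^{\hat\alpha|\hat\beta}\hat\chi\to f(y){:}^{\alpha_j\sigma|\beta_j\sigma}\chi_j\sigma .$$
Let $\tau$ be the substitution $x\mapsto f(x)$. Substituting $x$ for $y$ and $f(x)$ for $x$ simultaneously, we obtain
$$\vdash x{:}^{\hat\alpha\tau|\hat\beta\tau}\hat\chi\tau\to A_j\sigma\tau .$$
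The antecedent lies in $N(\theta)$, since $x$ is not reserved within any child. Take it as $\rho$, with the substitution $\sigma\tau$. ∎

**Lemma A.6 (Realization from suitable hypotheses).** If $\theta_0$ abbreviates a $\mathsf{CDL}$-theorem and $H$ is suitable, then $H\vdash\rho$ for some $\rho\in N(\theta_0)$.

*Proof.* By Lemma A.3 and soundness, $\theta_0$ is true throughout the canonical model. By Lemma A.4, the open sets $[A]$ with $A\in Q(\theta_0)$ cover the compact set $U$. By directedness, one of them does, so $H\vdash A$. Take $\sigma$ and $\rho$ from Lemma A.5. Then $H\vdash A\sigma$ by Substitution and (H1), and hence $H\vdash\rho$. ∎

*Proof of Theorem 4.7.* Each of (b), (c), and (d) implies (a) by Projection. Here we use that $\varphi^\sharp$ is provably equivalent to $\varphi$, and that the members of $\mathrm{Cert}(\varphi)$ project to necessitated tautologies. Now assume (a).

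For (b), take $\theta_0=\varphi^\sharp$. Its plain conditions are propositional, so with $\psi^*=\psi$ the empty set is suitable. Apply Lemma A.6.

For (c), take $\theta_0=\varphi$, with $\psi^*$ as in Definition 4.6 and with reserved variables different from the $z_j$. We first observe that (H3) holds for any $H$ that satisfies (H2) and contains the formulas (2). This follows by induction on the subformulas of conditions, the only non-Boolean step being that of an inner belief. For $\Gamma\in U$, the induction hypothesis, (H2), and Lemma A.1 show that $\Gamma\models B_{i_j}^{\psi_j}\chi_j$ iff $Z_j(t)\in\Gamma$ for some $t$. By (2), this holds iff $Z_j(z_j)\in\Gamma$.

Now $H=\mathrm{Cert}(\varphi)$ satisfies (H1). With each member $\xi$ it contains $\mathsf c{:}_i^{\neg\xi}\xi$, so it satisfies (H2) by Lemma A.3(a). It is therefore suitable, and Lemma A.6 gives (c).

For (d), assume there is one agent, and let $H$ consist of the formulas (2) alone. It satisfies (H1), it satisfies (H2) by Lemma A.3(b), and so it is suitable. Thus some $\rho\in N(\varphi)$ is derivable from finitely many formulas (2). We remove these in the way that critical formulas are removed in Hilbert's epsilon calculus [12].

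We prove, by downward induction on $h$, that there are terms $u_j$ and a set $\mathcal R$ of at most $\prod_{h'>h}(k_{h'}+1)$ realizations of $\varphi$, each with the reserved variables at its negative operators, such that
$$\vdash\bigwedge_{j\text{ of height}\,\le h}\bigl(Z_j(u_j)\to Z_j(z_j)\bigr)\to\bigvee\mathcal R.\tag{8}$$
The case $h=0$ is (d).

For the greatest height, take $\mathcal R=\{\rho\}$. Let $u_j$ be the sum of the terms $t$ for which (2) was used with index $j$, or any term if there are none. Then (8) follows by (xSum).

Assume (8) for some $h\ge1$. Let $J$ be the set of indices of height $h$, and let $\sigma$ send $z_j$ to $z_j+u_j$ for each $j\in J$. If $l$ has height at most $h$, then $\psi_l^*$ and $\chi_l^*$ contain no $z_j$ with $j\in J$, so $\sigma$ fixes them. For $j\in J$, we have $z_j\sigma^{n+1}=z_j\sigma^n+u_j\sigma^n$, and therefore
$$\vdash\bigl(Z_j(z_j\sigma^n)\vee Z_j(u_j\sigma^n)\bigr)\to Z_j(z_j\sigma^{n+1}).\tag{9}$$
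Put
$$\mathcal R':=\bigcup_{n=0}^{k_h}\mathcal R\sigma^n,\qquad u_l':=\sum_{n=0}^{k_h}u_l\sigma^n\quad\text{for $l$ of height less than $h$.}$$

Let $\Gamma\in W$ contain $Z_l(u_l')\to Z_l(z_l)$ for every such $l$. By (9), the sets
$$J_n:=\{j\in J\mid Z_j(z_j\sigma^n)\in\Gamma\}$$
increase with $n$. So $J_n=J_{n+1}$ for some $n\le k_h$. For this $n$, (9) shows that $\Gamma$ contains $Z_j(u_j\sigma^n)\to Z_j(z_j\sigma^n)$ for all $j\in J$. By (xSum), it also contains $Z_l(u_l\sigma^n)\to Z_l(z_l)$ for all $l$ of smaller height.

Thus $\Gamma$ contains the antecedent of the $\sigma^n$-instance of (8), and so it contains $\bigvee\mathcal R'$. As $\Gamma$ was arbitrary, (8) holds for $h-1$ with $u_l'$ and $\mathcal R'$. Finally, $|\mathcal R'|\le(k_h+1)|\mathcal R|$, and $\sigma$ fixes the reserved variables. This completes the induction. ∎

*Proof of Theorem 4.8.* We construct models in which longer terms consult finer rankings. Let $|t|$ be the number of symbols in $t$, and define the *level*
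$$\ell(t,\chi):=\begin{cases}2|t|+1&\text{if $\chi$ is a letter,}\\2|t|&\text{otherwise.}\end{cases}$$
If $s$ is a proper subterm of $t$, then $\ell(s,\varphi)<\ell(t,\chi)$ for all $\varphi$ and $\chi$.

Let $n_1,\dots,n_m$ be natural numbers, and put $n_0:=0$ and $n_{m+1}:=\infty$. On the set of worlds $\{0,\dots,m+1\}$, define a total preorder for each $n\in\mathbb N$ by
$$v\le_nw\quad\text{iff}\quad\min(n_v,n+1)\ge\min(n_w,n+1).$$
Then $v<_nw$ iff $n_w\le n$ and $n_w<n_v$. So the minimal worlds at level $n$ are those $v$ with $n_v>n$. Also, the strict order grows with $n$. Hence acceptance is *persistent*: what is accepted at one level is accepted at all higher levels.

Given a valuation, evaluate explicit formulas as follows, for all agents alike: $t{:}^\psi\chi$ is true iff the ranking at level $\ell(t,\chi)$ accepts $[\![\chi]\!]$ given $[\![\psi]\!]$. This truth value does not depend on the world. We check that all axioms are true everywhere, applying Theorem 3.3 to the individual rankings.

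- (xSucc), (xKM), (xComm), and (xWCon) each involve only one level.
- For (xK), (xSum), and (xInc), persistence moves the premises up to the level of the conclusion.
- For (xRM), persistence shows that if $\mathsf dt{:}^\psi\neg\varphi$ is false, then $\neg\varphi$ is not accepted given $\psi$ at level $\ell(t,\chi)$. Apply (RM) at that level.
- In (xPI) and (xNI), if the antecedent is true, then it is true at every world and so is accepted under every condition. The same observation handles necessitations.

Thus every $\mathsf{ECDL}$-theorem is true everywhere. Let $p_j$ be false at the world $j$ only. Then, for $\chi\in\{p_j,\neg\neg p_j\}$,
$$t{:}\chi\text{ is true}\quad\text{iff}\quad n_j\le\ell(t,\chi).\tag{10}$$

(a) Let $\rho_1,\dots,\rho_m$ be realizations of $\varphi_m$. Write the $j$th conjunct of $\rho_j$ as
$$s_j{:}^{\,a_j\vee r_j{:}p_j}\,b_j\ \to\ t_j{:}^{\,a_j\vee r_j'{:}\neg\neg p_j}\,b_j .$$
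The numbers $\ell(r_j,p_j)$ and $\ell(r_j',\neg\neg p_j)$ have different parities. Let $n_j$ be the larger. By (10), exactly one of $r_j{:}p_j$ and $r_j'{:}\neg\neg p_j$ is true.

If the first is true, let $a_j$ hold only at $0$, and let $b_j$ hold everywhere except at $0$. The antecedent is true, because its condition holds everywhere and $0$ is never minimal. The consequent is false, because its condition holds only at $0$.

If the second is true, let $a_j$ and $b_j$ be false everywhere. The antecedent is true, because its condition holds nowhere. The consequent is false, because its condition holds everywhere.

These choices involve different letters for different $j$. So one model falsifies all of $\rho_1,\dots,\rho_m$.

(b) Take $m=1$, $p_1=p$, and $n_1=\ell(r,p)+1$. By (10), $(r+r){:}p$ is true and $r{:}p$ is false.

(c) It suffices to show that the new axioms are true in these models. Consider an instance with terms $\vec t$ for $\vec x$. Let $n$ be the maximum of $2|t|+1$ over the terms $t$ in $\vec t$, or $0$ if there are none. The negative operators of the scheme are evaluated at levels at most $n$, and the positive ones at levels above $n$.

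Take the plausibility model with the ranking $\le_n$ at every world. Interpret each letter of the scheme by the truth set of the formula substituted for it. The underlying $\mathsf{CDL}$-theorem is true there. Its conditions are propositional, so they have the same truth sets as their explicit instances. By persistence and induction, the truth set of each positive subformula is contained in that of its explicit instance, and the reverse inclusion holds for each negative subformula. So the instance is true everywhere, and so are its necessitations. ∎

*Proof of Theorem 4.9.* In the proof that (a), (b), and (c) of Theorem 4.7 are equivalent, the schemes (xPI), (xNI), and (xWCon) were used only to show that the canonical model validates the modal logic. So it suffices to check that the canonical model of $\mathsf{EV}_\Lambda$ validates $\Lambda$. This model is nonempty, since the one-world plausibility model validates every $\mathsf V_\Lambda$.

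Lemma A.3(b) handles (PI)+(NI), and Lemma A.3(c) handles (WCon), independently of each other. For the rest, fix $\Gamma$ and an agent.

- Explicit (Nor) makes $\top$ live. So $C\ne\emptyset$, and $\neg B\bot$ is true at $\Gamma$.
- Explicit (WCen) gives $\Gamma\in F(\top)$. By (O2), $\Gamma\le\Theta$ for every $\Theta\in C$. So $B\chi\to\chi$ is true at $\Gamma$.
- Explicit (Cen) gives $F(\top)\subseteq\{\Gamma\}$. If $\top$ is not live, then $C=\emptyset$. Otherwise $S(\top)=\{\Gamma\}$ by (S1), and so $\Gamma^\downarrow=\{\Gamma\}$ by (O1). In either case, $\chi\to B\chi$ is true at $\Gamma$. ∎
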